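# Beyond Half the Number of Equations: The Threshold for Sparse Nonnegative Solution by a List of Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a $d\times n$ matrix with $n\ge d+2$. Donoho and Tanner showed that, for the best $A$, one linear program recovers every nonnegative $x$ with at most $k$ nonzeros from $y=Ax$ exactly when $k\le d/2$. We ask how far this limit moves if we may run a list of linear programs with the same constraints, whose cost vectors are fixed before $y$ is seen.

We find the threshold for exact data in the proportional setting $d\sim\delta n$, $k\sim\rho d$. It is $\rho=1/(2-\delta)$. Below it, we give a randomized construction of a matrix and a list of $n(\log n)^{O(1)}$ programs such that *every* nonnegative $k$-sparse vector is the unique solution of one of them. For $\rho>1/2$ this length is optimal up to the logarithmic factor. Above the threshold, every matrix needs exponentially many programs. Thus for $n=2d$ the limit rises from one half to two thirds of the number of equations.

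The classical optimal matrices do not share this property. Vandermonde and low-frequency Fourier matrices need exponentially many programs for every fixed $\rho>1/2$.

**Key Words and Phrases:** Neighborly Polytopes. Weak Neighborliness. Upper Bound Theorem. Linear Programming. List Decoding. Nonnegative Sparse Recovery.

## 1 Introduction

Suppose that $y=Ax_0$, where $A$ is a known $d\times n$ matrix, $d<n$, and $x_0\ge0$ has at most $k$ nonzeros. The search for sparse nonnegative solutions is the problem

$$(NP)\qquad \min\|x\|_0\ \text{ subject to } y=Ax,\quad x\ge0 .$$

Each cost vector $c\in\mathbf R^n$ gives a tractable substitute,

$$(LP_c)\qquad \min c'x\ \text{ subject to } y=Ax,\quad x\ge0 .$$

Donoho and Tanner [6] treated $c=1$. They proved that this program recovers all such $x_0$ precisely when the columns $a_j$ are distinct nonzero vertices of an outwardly $k$-neighborly polytope $\mathrm{conv}(0,a_1,\dots,a_n)$. Cyclic polytopes give $k=\lfloor d/2\rfloor$, and for $n\ge d+2$ no matrix does better.

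The obstruction is that one program has one answer, while beyond $d/2$ two sparse vectors can share the same $y$. This need not prevent us from solving $(NP)$: we could run several programs and keep the sparsest output. Let $L(A,k)$ be the least number of cost vectors such that every $x_0\ge0$ with at most $k$ nonzeros is the unique solution of $(LP_c)$, with $y=Ax_0$, for one of them. The list may depend on $A$ and $k$, but not on $y$.

With lists allowed, the critical number of equations drops from $2k$ to the harmonic mean of $k$ and $n$.

**Theorem 1** *For each $\eta>0$ there is a constant $C$ with the following property. Let $k,d,n$ be positive integers with $n\ge C$ and*

$$\frac{2kn}{n+k}+\eta n\le d<n .$$

*Then some integer $d\times n$ matrix $A$ of rank $d$ has $L(A,k)\le n(\log n)^C$. The cost vectors can be taken to be $0/1$ vectors with at most $C$ ones. For fixed $\eta$, a randomized polynomial-time algorithm produces the matrix and the list, with failure probability exponentially small in $n$.*

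So each program merely minimizes the sum of a bounded number of coordinates. Neither the number of equations nor the length of the list can be substantially reduced.

**Theorem 2** *Let $A$ be any real $d\times n$ matrix, $d<n$, and let $1\le k\le n$.*

[a] *$L(A,k)\ge\min(n-d,\ 2k+1-d)$.*

[b] *Let $\eta>0$ and $n\ge n_0(\eta)$. If $d\le 2kn/(n+k)-\eta n$, then any one cost vector recovers at most a fraction $e^{-\eta^2n/3}$ of the supports of size $k$. Hence $L(A,k)\ge e^{\eta^2n/3}$.*

### 1.1 Three Regimes

The inequality $2\rho\delta/(1+\rho\delta)<\delta$ is equivalent to $\rho<1/(2-\delta)$. Combining the two theorems with [6, Corollary 1.1] therefore gives:

**Corollary 1.1** *Fix $\delta,\rho\in(0,1)$, and put $d=\lfloor\delta n\rfloor$, $k=\lfloor\rho d\rfloor$. Let $L^*$ be the minimum of $L(A,k)$ over all $d\times n$ matrices. There are $\kappa,C>0$, depending on $\delta$ and $\rho$, such that for large $n$:*

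- *$L^*=1$ if $\rho\le1/2$;*
- *$\kappa n\le L^*\le n(\log n)^C$ if $1/2<\rho<1/(2-\delta)$;*
- *$L^*\ge e^{\kappa n}$ if $\rho>1/(2-\delta)$.*

Table 1 compares the new threshold with the values $\rho_N$ and $\rho_{VS}$ for random projections, taken from [6, 7].

| | $\delta=.1$ | $\delta=.25$ | $\delta=.5$ | $\delta=.75$ | $\delta=.9$ |
|---|---|---|---|---|---|
| $\rho_N$: random $A$, one program, all supports | .060 | .087 | .133 | .199 | .267 |
| $\rho_{VS}$: random $A$, one program, most supports | .241 | .365 | .558 | .766 | .903 |
| Best $A$, one program, all supports | .500 | .500 | .500 | .500 | .500 |
| Best $A$, near-linear list, all supports | .526 | .571 | .667 | .800 | .909 |

*Table 1: Recoverable sparsity as a fraction of the number of equations.*

For the matrix of Theorem 1, the outputs of the list include every nonnegative solution with at most $k$ nonzeros. Since all outputs are feasible, we obtain for example:

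**Corollary 1.2** *For large $d$ there are a $d\times2d$ matrix and a list of $d(\log d)^{O(1)}$ cost vectors with this property: whenever $y=Ax$ has a nonnegative solution with at most $.666\,d$ nonzeros, the sparsest output of the programs solves $(NP)$.*

### 1.2 Cyclic Polytopes and Weak Neighborliness

A polytope is weakly neighborly when most $k$-sets of its vertices span faces. It was emphasized in [6] that this can happen for $k>d/2$. Theorem 2[b] follows quickly from McMullen's Upper Bound Theorem [12] and Gale's description of cyclic polytopes [8]. It identifies $1/(2-\delta)$ as the largest possible threshold for weak outward neighborliness, and the moment curve attains that value (Section 5.2).

The main work of this paper is Theorem 1, which reaches the same value with no exceptional supports. One might hope to do this by keeping the cyclic matrices and handling their rare failures with a few more cost vectors. That is impossible.

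**Theorem 3** *Let the columns of $A$ be $n$ distinct points of the moment curve $(t,\dots,t^d)$ or, for even $d$, of the curve $(\cos t,\sin t,\dots,\cos\frac d2t,\sin\frac d2t)$. Let $0<\eta\le1$ and $d\ge d_0(\eta)$. If $k\le n$ and $\min(n,2k)\ge(1+\eta)d$, then*

$$L(A,k)\ge\exp(\eta^3d/1280).$$

### 1.3 Earlier Work

For one linear program and all nonnegative sparse vectors, about $2k$ equations is the optimum. Zarucha and Jung [17] give a recent treatment that includes noise. We know of no earlier matrix with a subexponential list at any fixed $\delta<1$ and $\rho>1/2$.

Running many programs is an established idea. Spielman, Wang and Wright [15] and Demanet and Hand [4] use lists of linear programs to find sparse vectors in random subspaces. Pilanci, El Ghaoui and Chandrasekaran [14] use $n$ convex programs for sparse probability vectors. Our cost vectors amount to guessing a few zeros of $x_0$, much like the facet guessing of Dimakis, Gohari and Wainwright [5]. Iterative reweighting [3] chooses its costs after seeing $y$, so our lower bounds do not cover it.

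Algebraic list decoding also passes $d/2$. In our notation the Guruswami–Sudan radius [9] is $\rho=1/(1+\sqrt{1-\delta})$, which is smaller than $1/(2-\delta)$. Parvaresh and Hassibi [13] brought such decoders to sparse recovery. Over prime fields, recent Reed–Solomon decoders [1, 10] reach the analog of every $\rho<1$. We therefore claim no record among all polynomial-time algorithms. Our results determine the reach of fixed lists of the programs $(LP_c)$.

### 1.4 Contents

Section 2 collects elementary facts. Section 3 builds the matrix and reduces recovery to the progress of a walk on the integers. Section 4 shows that a few random guesses keep the walk moving, which proves Theorem 1. Section 5 proves Theorems 2 and 3, and Section 6 discusses consequences and limitations.

## 2 Preliminaries

### 2.1 Recovery and Faces

Write $[n]=\{1,\dots,n\}$. We say that $c$ *recovers* $S\subset[n]$ if every $x_0\ge0$ supported in $S$ is the unique solution of its instance of $(LP_c)$.

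**Lemma 2.1** *The following are equivalent.*

[a] *Some $x_0\ge0$ with support exactly $S$ is the unique solution of its instance of $(LP_c)$.*

[b] *$c'v>0$ for every nonzero $v\in\ker A$ that is nonnegative outside $S$.*

[c] *$c$ recovers $S$.*

**Proof.** Assume [a] and take $v$ as in [b]. Then $x_0+\tau v$ is feasible for small $\tau>0$, so $c'v>0$. If [b] holds, apply it to $v=x-x_0$ for any other feasible $x$ to obtain [c]. Clearly [c] implies [a]. □

Thus $L(A,k)$ is the least number of cost vectors that between them recover all $k$-sets. The next lemma is a weighted form of the correspondence in [6]. For $c>0$ put

$$P_c=\mathrm{conv}(0,a_1/c_1,\dots,a_n/c_n).$$

**Lemma 2.2** [a] *If $c$ recovers some set, then a strictly positive vector recovers exactly the same sets as $c$.*

[b] *If $c>0$ recovers a $k$-set $S$, then $k\le d$, and the points $a_j/c_j$, $j\in S$, span a $(k-1)$-face of $P_c$. This face contains neither $0$ nor any $a_j/c_j$ with $j\notin S$.*

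**Proof.** [a] By Lemma 2.1, the compact convex set $\{(Av,c'v):v\ge0,\ 1'v=1\}$ misses the ray $\{0\}\times(-\infty,0]$. Strict separation gives $\lambda$ and $\mu\ge0$ with $A'\lambda+\mu c>0$. Increasing $\mu$ slightly, we may assume $\mu>0$. On $\ker A$ this vector acts as $\mu c$.

[b] Applying Lemma 2.1[b] to $\pm v$ shows that the columns indexed by $S$ are linearly independent. Take $x_0$ with support $S$. It is the only primal optimum, so strict complementarity gives $\lambda$ with $\lambda'a_j=c_j$ on $S$ and $\lambda'a_j<c_j$ elsewhere. The hyperplane $\lambda'z=1$ exposes the required face. □

### 2.2 Alternations

For a finite set $G$ of integers, listed in increasing order, let $\alpha(G)$ be the number of consecutive pairs of opposite parity. This one statistic governs both Theorem 1 and Theorem 2[b]. Put

$$f(\epsilon)=\frac{\epsilon}{2-\epsilon},\qquad 0\le\epsilon\le1 .$$

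The function $f$ is convex, $f(\epsilon)\le\epsilon$, and

$$nf(1-k/n)=n-\frac{2kn}{n+k}.\tag{2.1}$$

We use McDiarmid's inequality [11]. Suppose that changing one of $N$ independent variables changes a function by at most $a$. Then the function exceeds its mean by $s$ or more with probability at most $\exp(-2s^2/(Na^2))$, and likewise for the lower tail.

**Lemma 2.3** *If $G$ is a uniformly random $g$-subset of $[N]$ and $s>0$, then*

$$\Pr\{|\alpha(G)-Nf(g/N)|\ge s+1\}\le2(N+1)e^{-s^2/(2N)} .$$

**Proof.** We may assume $\epsilon=g/N>0$. Let $B$ contain each positive integer independently with probability $\epsilon$. The probability that a given $i$ lies in $B$ and its successor in $B$ is at odd distance is

$$\epsilon^2\sum_{r\ge0}(1-\epsilon)^{2r}=f(\epsilon).$$

The number of such $i\le N$ exceeds $\alpha(B\cap[N])$ by $0$ or $1$. So the mean of $\alpha(B\cap[N])$ is within $1$ of $Nf(\epsilon)$.

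Inserting an element changes $\alpha$ by at most $2$. McDiarmid's inequality thus gives the bound $2e^{-s^2/(2N)}$ for $B\cap[N]$. Now condition on $|B\cap[N]|=g$. This is the most likely size, so it has probability at least $1/(N+1)$. □

## 3 The Matrix

We design the kernel of $A$, which has $m=n-d$ parameters. Let $G$ be the complement of the support. We seek a small $J\subset G$ such that no nonzero kernel vector is nonnegative on $G$ and zero on $J$.

The coordinates are cut into blocks of constant size. Widely separated scales force successive blocks to involve successive parameters, as in Newton polygon arguments and the stretched configurations of [2]. Staying nonnegative on $G$ within a block then uses up one parameter per alternation. If the parameters run out, the vector must be zero.

A badly chosen $G$ has few alternations. We therefore order each block at random, independently for each band of parameters, in the spirit of random inner codes [16]. The set $G$ can still obstruct a few passages through the bands, but it cannot obstruct many. Guessed zeros move us to an unobstructed one.

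### 3.1 Parameters

Let $K=\lceil5/\eta\rceil$. Choose a multiple $D$ of $K$ so large that $\Delta=D/K\ge2$ and

$$q:=2(D+1)\exp\Big(-\frac{(\Delta-1)^2}{2D}\Big)\le32^{-K^3}.\tag{3.1}$$

Put $H=KD$. These constants depend only on $\eta$. Assume $n\ge KD$ and put $T=\lfloor n/D\rfloor$. The *blocks* are $B_t=tD+[D]$, $0\le t<T$. Fewer than $D$ coordinates are left over.

For a $k$-set $S$ with complement $G$, write

$$G_t=\{j\in[D]:tD+j\in G\},\qquad g_t=|G_t|,\qquad e_t=Df(g_t/D).$$

Then $0\le e_t\le g_t\le D$. Apply Jensen's inequality to the blocks together with the leftover piece, whose contribution is at most $D$. By (2.1) and the hypothesis of Theorem 1,

$$\sum_{t<T}e_t\ \ge\ nf(1-k/n)-D\ \ge\ m+\eta n-D\ \ge\ m+4\Delta T.\tag{3.2}$$

In particular $m\le TD$.

### 3.2 Local Pieces

For each permutation $\pi$ of $[D]$ we fix two $D\times H$ matrices, $V^{\pi,0}$ and $V^{\pi,1}$. Each has entries

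$$(-1)^{\pi(j)}z_j^{\,i},\qquad j\in[D],\ i\in[H],$$

with its own positive integer nodes $z_j$, ordered so that $z_j<z_{j'}$ when $\pi(j)<\pi(j')$. We require that all square submatrices of $[V^{\pi,0}\ V^{\pi',1}]$ be nonsingular, for all $\pi,\pi'$.

Such nodes exist. Each determinant in question is a homogeneous polynomial in the nodes. It is nonzero, because the terms of its expansion are distinct monomials. Choose a rational point in the open cone of correctly ordered nodes at which none of these finitely many polynomials vanishes, and clear denominators.

**Lemma 3.1** *There is $\gamma>0$, depending only on $\eta$, such that the following hold for all $\pi,\pi'$, all $F\subset[D]$, and all $\xi$ with $\|\xi\|_\infty=1$.*

[a] *If $V$ consists of at most $\alpha(\pi(F))$ consecutive columns of $V^{\pi,0}$ or of $V^{\pi,1}$, then $(V\xi)_j\le-\gamma$ for some $j\in F$.*

[b] *If $V$ consists of at most $|F|$ columns of $[V^{\pi,0}\ V^{\pi',1}]$, then $|(V\xi)_j|\ge\gamma$ for some $j\in F$.*

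**Proof.** There are finitely many pairs $(V,F)$, and $\xi$ ranges over a compact set. So it suffices to find a negative entry in [a] and a nonzero entry in [b]. In [b], the rows indexed by $F$ have full column rank.

In [a], put $r=\alpha(\pi(F))$. We have $(V\xi)_j=(-1)^{\pi(j)}z_j^{i_0}p(z_j)$ for a nonzero polynomial $p$ of degree less than $r$. If these entries are nonnegative on $F$, then $p$ weakly alternates in sign at $r+1$ increasing nodes. Its divided difference at those nodes is zero, and is a sum of terms of one sign. Hence $p$ vanishes at all $r+1$ nodes, a contradiction. □

### 3.3 Assembly

Choose independent uniform permutations $\pi_{t,b}$ of $[D]$, for $0\le t<T$ and $b\ge0$. Only finitely many will matter. Let $w_{t,0},\dots,w_{t,m-1}$ be the first $m$ columns of

$$[\,V^{\pi_{t,0},0}\ \ V^{\pi_{t,1},1}\ \ V^{\pi_{t,2},0}\ \ V^{\pi_{t,3},1}\ \cdots\,].$$

Thus $\pi_{t,b}$ governs the indices $bH\le i<(b+1)H$, which we call *band* $b$.

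Let $E$ bound the absolute values of the entries of all the local matrices. Take an integer $M\ge2$ with $M>nE/\gamma$ and $M=O_\eta(n)$. For $u=(u_0,\dots,u_{m-1})$ define $v(u)\in\mathbf R^n$ by

$$v(u)|_{B_t}=\sum_{i=0}^{m-1}M^{2ti}u_i\,w_{t,i},\tag{3.3}$$

with zeros in the leftover coordinates. The rows of $A$ are integer vectors forming a basis for the orthogonal complement of $\{v(u):u\in\mathbf R^m\}$.

### 3.4 A Walk That Certifies Recovery

Fix $S$. Put $\alpha_{t,b}=\alpha(\pi_{t,b}(G_t))$, and for integers $a\ge0$ define

$$\phi_t(a)=\min\big(a+\alpha_{t,b},\ (b+1)H\big),\qquad b=\lfloor a/H\rfloor .$$

We have $\phi_t(a)\ge a$. Also $\phi_t$ is nondecreasing, since it is nondecreasing within each band and never passes the start of the next.

Given a set $R\subset\{0,\dots,T-1\}$ of *guessed blocks*, define a walk by $X_R(0)=0$ and

$$X_R(t+1)=\begin{cases}X_R(t)+g_t,&t\in R,\\ \phi_t(X_R(t)),&t\notin R.\end{cases}$$

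**Lemma 3.2 (Certificate).** *Suppose $X_R(T)\ge m$, and let $J=\bigcup_{t\in R}(G\cap B_t)$. If $v(u)$ is nonnegative on $G$ and zero on $J$, then $u=0$. Consequently $A$ has $d$ independent rows, and the indicator vector $1_J$ recovers $S$.*

**Proof.** Suppose $u\ne0$, and let $\mu_t=\max_iM^{2ti}|u_i|$. Call $i$ *active* at $t$ if $M^{2ti}|u_i|>\mu_t/M$. Let $l_t$ and $h_t$ be the lowest and highest active indices.

If $i$ is active at $t$ and $i'$ is active at $t+1$, then

$$M^{2ti}|u_i|>M^{2ti'-1}|u_{i'}|,\qquad M^{2(t+1)i'}|u_{i'}|>M^{2(t+1)i-1}|u_i| .$$

Multiplying gives $2i'>2i-2$, so $i'\ge i$. Therefore

$$h_t\le l_{t+1}.\tag{3.4}$$

Let $V$ have the columns $w_{t,i}$, $l_t\le i\le h_t$. By (3.3),

$$\mu_t^{-1}v(u)|_{B_t}=V\xi+\zeta,\qquad\|\xi\|_\infty=1,\qquad\|\zeta\|_\infty\le mE/M<\gamma.\tag{3.5}$$

We claim that $l_t\ge X_R(t)$ implies $h_t\ge X_R(t+1)$.

First let $t\in R$. If $h_t-l_t<g_t$, then $V$ has at most $g_t\le H$ columns, and they lie in at most two adjacent bands. Lemma 3.1[b] and (3.5) give a nonzero entry of $v(u)$ in $J$, which is excluded. So $h_t\ge l_t+g_t\ge X_R(t+1)$.

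Now let $t\notin R$, and let $b$ be the band of $X_R(t)$. If $h_t\ge(b+1)H$, the claim holds. Otherwise all columns of $V$ lie in band $b$. If $h_t-l_t<\alpha_{t,b}$, then Lemma 3.1[a] and (3.5) give a negative entry of $v(u)$ in $G$, which is excluded. So $h_t\ge l_t+\alpha_{t,b}\ge X_R(t+1)$.

Starting from $l_0\ge0$, the claim and (3.4) yield $h_{T-1}\ge X_R(T)\ge m$. But all indices are less than $m$. Hence $u=0$.

In particular $u\mapsto v(u)$ is injective, so $A$ has $n-m=d$ independent rows. A nonzero kernel vector that is nonnegative on $G$ has a positive sum over $J\subset G$. Lemma 2.1 finishes the proof. □

## 4 Choosing the Guesses

### 4.1 Few Tracks Can Be Obstructed

Call the cell $(t,b)$ *bad* for $S$ if $\alpha_{t,b}<e_t-\Delta$. A *track* is a set of cells $\{(t,b(t)):0\le t<T\}$, where $b(\cdot)$ is nondecreasing with values in $\{0,\dots,T-1\}$.

**Lemma 4.1** *With probability at least $1-2^{-TD}$, the permutations have this property: for every $k$-set $S$, every union of $D$ tracks contains fewer than $TD/K^3$ cells that are bad for $S$.*

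**Proof.** For fixed $S$, distinct cells are bad independently. By Lemma 2.3, each is bad with probability at most $q$.

There are at most $2^{TD}$ sequences $(G_t)$. There are at most $4^T$ tracks, and so at most $4^{TD}$ choices of $D$ tracks. Their union has at most $2^{TD}$ subsets. By (3.1), the probability of failure is at most

$$16^{TD}q^{TD/K^3}\le2^{-TD}.\qquad\square$$

Fix permutations with this property from now on.

### 4.2 A Random Set of Blocks

Put $\ell=\lfloor\log_2T\rfloor+1$ and $\theta=1/(K\ell)$. A *dyadic interval* is a set of integers $[a2^i,(a+1)2^i)$ contained in $[0,T)$. These come in $\ell$ lengths. For $t\le T$, the binary expansion of $t$ partitions $[0,t)$ into at most $\ell$ dyadic intervals, which we call the *pieces* of $[0,t)$.

Define random sets $R_r(t)\subset[0,t)$ recursively, starting with $R_0(t)=\emptyset$. To draw $R_{r+1}(t)$, choose uniformly among the pieces of $[0,t)$ and one further option, called "pass".

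- On a pass, return a draw of $R_r(t)$.
- On choosing a piece $I$, pick $s\in I$ uniformly and return $\{s\}$ together with a fresh draw of $R_r(s)$.

Thus $|R_r(t)|\le r$, and its distribution does not depend on $S$.

To analyze it, fix $S$. We construct functions $Y_0,\dots,Y_D$ on $\{0,\dots,T\}$, where $Y_r(t)$ is a level that $r$ random guesses have a fair chance of reaching by time $t$. Let $Y_0=X_\emptyset$. Given $Y_r$, define for each $s<T$ the *branch* $Z_s$ by

$$Z_s(s+1)=Y_r(s)+g_s,\qquad Z_s(t+1)=\phi_t(Z_s(t))\quad(t>s).$$

Some branches may be so exceptional that random guessing would rarely match them, and we discard these. In each dyadic interval $I$, rank the elements $s\in I$ in decreasing order of $Z_s(1+\max I)$, breaking ties arbitrarily. Mark the first $\lfloor\theta|I|\rfloor$ of them. Let $U_r$ be the set of elements marked in at least one interval. Then

$$|U_r|\le\ell\theta T=T/K.\tag{4.1}$$

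Now set

$$Y_{r+1}(t)=\max\big(\{Y_r(t)\}\cup\{Z_s(t):s<t,\ s\notin U_r\}\big).$$

By induction, $Y_r(0)=0$, $Y_{r+1}\ge Y_r$, and

$$Y_r(t+1)\ge\phi_t(Y_r(t))\quad\text{for all }t<T,\tag{4.2}$$

$$Y_{r+1}(t+1)\ge Y_r(t)+g_t\quad\text{for }t\notin U_r.\tag{4.3}$$

Indeed, every function in the maximum satisfies (4.2), and (4.3) comes from the branch $Z_t$.

**Lemma 4.2** *For $r\le D$ and $t\le T$, the random set $R=R_r(t)$ satisfies*

$$\Pr\{X_R(t)\ge Y_r(t)\}\ge\Big(\frac{\theta}{\ell+1}\Big)^r .$$

**Proof.** The case $r=0$ is trivial, so we pass from $r$ to $r+1$. If $Y_{r+1}(t)=Y_r(t)$, use the pass, which has probability at least $1/(\ell+1)$.

Otherwise $Y_{r+1}(t)=Z_s(t)$ for an unmarked $s$ in some piece $I$ of $[0,t)$. Counting $s$ itself, at least $\lfloor\theta|I|\rfloor+1$ elements $s'\in I$ have $Z_{s'}\ge Z_s$ at time $1+\max I$. The maps $\phi$ are nondecreasing, so the same inequality holds at time $t$. We pick such an $s'$ with probability at least $\theta/(\ell+1)$.

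Given $s'$, the induction hypothesis gives $X_R(s')\ge Y_r(s')$ with probability at least $(\theta/(\ell+1))^r$. In that event, the guess at $s'$ gives $X_R(s'+1)\ge Z_{s'}(s'+1)$. There are no later guesses, so $X_R(t)\ge Z_{s'}(t)\ge Y_{r+1}(t)$. □

### 4.3 Boundedly Many Guesses Suffice

**Lemma 4.3** *For every $k$-set $S$, we have $Y_D(T)\ge m$.*

**Proof.** Suppose not. The $Y_r(t)$ are nondecreasing in both $r$ and $t$, so all of them are less than $m$. Put $b_r(t)=\lfloor Y_r(t)/H\rfloor$. Since $m/H\le T/K$, each $b_r$ defines a track.

Fix $1\le r\le D$. Call $t$ *slow* if

$$Y_r(t+1)-Y_r(t)<e_t-\Delta .$$

If there are $\nu$ slow times, then (3.2) and $e_t\le D$ give

$$m>Y_r(T)\ge\sum_te_t-\Delta T-D\nu\ge m+3\Delta T-D\nu .$$

Hence $\nu>3T/K$. Discard the slow times in $U_{r-1}$, and those with $b_r(t+1)\ne b_r(t)$. There are at most $T/K$ of each kind, so more than $T/K$ slow times remain. At each remaining $t$, we say that $r$ *charges* the cell $(t,b_r(t))$.

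A charged cell $(t,b)$ is bad. Indeed, $Y_r$ stays in band $b$ during this step, so (4.2) gives

$$\alpha_{t,b}\le Y_r(t+1)-Y_r(t)<e_t-\Delta .$$

Moreover, (4.3) and slowness give

$$Y_{r-1}(t)+g_t\le Y_r(t+1)<Y_r(t)+e_t-\Delta .$$

Since $e_t\le g_t$, it follows that $Y_r(t)>Y_{r-1}(t)+\Delta$. So if $r'<r$ charge the same cell, their values at time $t$ differ by more than $\Delta$. These values lie in one band of $H$ consecutive integers. Each cell is therefore charged at most $H/\Delta=K^2$ times.

There are more than $DT/K$ charges in all. The $D$ tracks thus contain more than $DT/K^3$ distinct bad cells, contrary to Lemma 4.1. □

### 4.4 Proof of Theorem 1

Draw $R=R_D(T)$. For each $t\in R$, independently choose a uniformly random subset of $B_t$, and let $J$ be the union of these subsets. Then $|J|\le D^2$.

Fix a $k$-set $S$. By Lemmas 4.2 and 4.3, $X_R(T)\ge m$ with probability at least $(K\ell(\ell+1))^{-D}$. Given $R$, the chosen subsets all equal $G\cap B_t$ with probability at least $2^{-D^2}$. Lemma 3.2 now shows that $A$ is $d\times n$ of rank $d$, and that

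$$\Pr\{1_J\text{ recovers }S\}\ge\beta:=2^{-D^2}\big(K\ell(\ell+1)\big)^{-D}.\tag{4.4}$$

Take $\lceil2n/\beta\rceil$ independent copies of $J$. The probability that some $k$-set is recovered by none of them is at most $2^ne^{-2n}$. For a suitable $C=C(\eta)$ and $n\ge C$, the list has length at most $n(\log n)^C$.

The local matrices depend only on $\eta$, and the coefficients in (3.3) have $O_\eta(n^2\log n)$ bits. Exact linear algebra therefore produces $A$ in polynomial time. The total failure probability is at most $2^{-TD}+2^ne^{-2n}$. □

## 5 Lower Bounds

### 5.1 Proof of Theorem 2

[a] Suppose $c_1,\dots,c_L$ recover all $k$-sets, and $L<n-d$. The $d+L$ equations $Av=0$, $c_i'v=0$ have a nonzero solution with at most $d+L+1$ nonzeros. By Lemma 2.1[b], both $v$ and $-v$ have more than $k$ negative entries. So $d+L+1\ge2k+2$.

[b] Suppose $c$ recovers at least one $k$-set. By Lemma 2.2 we may take $c>0$, and distinct recovered $k$-sets give distinct proper $(k-1)$-faces of $P_c$. This polytope has dimension $d'\le d$ and has $N'\le N:=n+1$ vertices.

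The Upper Bound Theorem [12] says that it has no more $(k-1)$-faces than the cyclic polytope

$$\mathrm{conv}\{(j,\dots,j^{d'}):j\in[N']\}.$$

The latter is simplicial. Each of its $(k-1)$-faces is given by a $k$-set $S\subset[N']$ for which some nonzero polynomial of degree at most $d$ vanishes on $S$ and is positive on $[N']\setminus S$.

Let $\omega(S)$ count the maximal runs of consecutive integers in $S$ that have odd length. A polynomial has an even number of roots, with multiplicity, between two points where it is positive. So every odd run not touching an end of $[N']$ forces an extra root, and

$$k+\omega(S)-2\le d .$$

Put $G=[N]\setminus S$. Consecutive elements of $G$ have equal parity exactly when an odd run separates them. Hence

$$\alpha(G)\ge|G|-1-\omega(S)\ge n-d-2 .$$

On the other hand, (2.1) and the hypothesis give

$$Nf(1-k/N)\le n+1-\frac{2kn}{n+k}\le n+1-d-\eta n .$$

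Apply Lemma 2.3 with $s=\eta n-4$, and use $\binom{n+1}k\le(n+1)\binom nk$. The number of recovered $k$-sets is at most

$$2(n+1)(n+2)\exp\Big(-\frac{(\eta n-4)^2}{2(n+1)}\Big)\binom nk .$$

For $n\ge n_0(\eta)$ this is at most $e^{-\eta^2n/3}\binom nk$. □

### 5.2 The Moment Curve Recovers Most Supports

We verify the statement made in Section 1.2. Let $a_j=(t_j,\dots,t_j^d)$ with $0<t_1<\dots<t_n$. Given $S$, let $p$ have a simple root at each $t_j$, $j\in S$, and one more root just to the right of each odd run. Normalize so that $p(0)=1$. Then $p(t_j)>0$ on the complement $G$, and

$$\deg p=k+\omega(S)\le n+1-\alpha(G).$$

Suppose $\deg p\le d$. Every $v\in\ker A$ then has $1'v=\sum_jp(t_j)v_j$. The columns indexed by $S$ are independent, so Lemma 2.1 shows that $c=1$ recovers $S$. By Lemma 2.3, when $d\ge2kn/(n+k)+\eta n$ this applies to all but an exponentially small fraction of the $k$-sets.

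### 5.3 Proof of Theorem 3

Order the columns along the curve. Together with the constant function, the coordinates of either curve form a Chebyshev system of dimension $d+1$. That is, after a row of ones is appended, all ordered maximal minors have the same nonzero sign. By Cramer's rule, any $d+2$ columns support a kernel vector with alternating signs.

Let $w$ be an even integer with $8/\eta\le w\le10/\eta$, and let $s=\lfloor(1+\eta)d/w\rfloor$. For large $d$ we have $s\ge\eta d/10$. Divide the first $sw$ indices into $s$ intervals of length $w$. For $\sigma\in\{\pm1\}^s$, let $S(\sigma)$ contain the even indices of the $i$-th interval if $\sigma_i=1$, and the odd indices otherwise. Then $|S(\sigma)|=sw/2\le k$.

Suppose $\sigma$ and $\tau$ agree in at most $\eta s/8$ places. In each interval where they differ, the indices alternate between $S(\sigma)\setminus S(\tau)$ and $S(\tau)\setminus S(\sigma)$. Dropping at most one index per interval, we join these into one alternating sequence. For large $d$ its length is at least

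$$(1-\eta/8)\,s(w-1)\ge(1-\eta/4)\,sw\ge(1+\eta/2)d-w\ge d+2 .$$

So some nonzero $v\in\ker A$ has its negative entries in $S(\sigma)$ and its positive entries in $S(\tau)$. No $c$ recovers both sets, since Lemma 2.1 would require both $c'v>0$ and $c'v<0$.

Fix $c$, and suppose that $\Sigma=\{\sigma:c\text{ recovers }S(\sigma)\}$ is nonempty. We have shown that the Hamming distance to $\Sigma$ exceeds $\eta s/8$ everywhere on $-\Sigma$. It is zero on $\Sigma$. On one of these two equally large sets, it therefore differs from its mean over the cube by at least $\eta s/16$. McDiarmid's inequality gives

$$|\Sigma|\le2^s\exp(-\eta^2s/128).$$

Covering all $\sigma$ thus takes at least $\exp(\eta^3d/1280)$ cost vectors. □

## 6 Discussion

### 6.1 Geometric Form

For fixed $S$, condition [b] of Lemma 2.1 is open in $(A,c)$, by compactness of the unit sphere. In Theorem 1 we may therefore perturb $A$ into general position, and add a small positive constant to every cost.

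Lemma 2.2 then gives a statement about polytopes alone. For $k,d,n$ as in Theorem 1, there are $n$ rays in $\mathbf R^d$ and at most $n(\log n)^C$ polytopes, each the convex hull of the origin and one point on every ray, such that every $k$ of the rays carry a $(k-1)$-face of one of the polytopes. When $k>d/2$ and $n\ge d+2$, none of these polytopes is outwardly $k$-neighborly on all $n$ points, yet together they contain every required face.

### 6.2 Finding One Given Vector

The factor $n$ in the length of the list is the price of covering all supports at once. By (4.4), any given nonnegative $k$-sparse vector is found with probability at least $1-1/n$ by $\lceil\beta^{-1}\log n\rceil$ random programs, which is polylogarithmic in $n$.

One program cannot have two different unique solutions. So (4.4) also shows that, for our matrix, every $y$ has at most $1/\beta$ nonnegative solutions with $k$ or fewer nonzeros.

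### 6.3 Limitations

The construction is not intended for numerical use. The constant $D$ is of order $\eta^{-5}$, the scales in (3.3) are enormous, and we prove no useful noise bound. The slack $\eta n$ means that the threshold is located only when $d$ is proportional to $n$.

Two questions remain open. We do not know whether $O(n)$ programs suffice throughout $1/2<\rho<1/(2-\delta)$, or whether well-conditioned matrices can reach the same threshold.
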